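# Dequantizing matrix state preparation with nearly linearly many matrix-vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that $\tilde O(\sqrt m)$ classical matrix-vector products with an arbitrary matrix $A$ and its adjoint suffice to prepare $m$ copies of the mixed state $AA^*/\|A\|_F^2$. The guarantee is in trace distance, does not depend on the size or spectrum of $A$, and is optimal up to logarithmic factors. We deduce a general dequantization theorem. Consider a quantum algorithm that solves a basis independent problem about a fixed number of matrices, using $Q$ calls to their state preparation circuits regardless of zero padding. It can be simulated with $\tilde O(Q)$ classical matrix-vector products, where previous tools give $O(Q^2)$. The theorem allows inverse, conjugate and transposed calls, and applies to multivariate traces, spectral sums and the purified access model. Without basis independence, one call can be worth almost $n$ products with an $n\times n$ matrix.

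## 1 Introduction

In this paper we compare two ways of accessing a matrix $A\in\mathbb C^{n\times d}$: multiplying it by vectors, and calling a *matrix state preparation circuit*. Formally, such a circuit is any unitary $\mathcal U_A$ with
$$\mathcal U_A|0\rangle=\operatorname{vec}(A)/\|A\|_F .$$
Mor-Yosef, Ubaru, Horesh and Avron [1] developed a library of operations on these circuits, called qMSLA. They used it to estimate $\operatorname{Tr}(A_1\cdots A_{2k})$ to error $\epsilon\prod_i\|A_i\|_F$ with $O(1/\epsilon)$ calls to each circuit. For a dense matrix in classical memory, a call and a matrix-vector product both cost $O(nd)$ operations. Their classical baseline is Hutch++ [2], which uses $O(1/\epsilon)$ products.

The agreement of the two rates looks accidental. The quantum rate comes from amplitude estimation, which is generic, while the classical rate comes from a variance reduction designed for the trace. One may therefore hope that another spectral quantity, or a better circuit, would break the tie. Known simulations leave room for a quadratic advantage. Indeed, when the basis of the column register is irrelevant, $Q$ calls can be replaced by $O(Q^2)$ copies of
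$$\rho_A:=AA^*/\|A\|_F^2,$$
and this quadratic loss is necessary [3]. The obvious classical procedure then spends at least one product on each copy.

### 1.1 Contributions

We show that copies can be produced in bulk at the square root of that price. Our algorithm, SqrtCopyPrep, makes
$$O\big((\sqrt m+\log(1/\delta))\log^2(m/\delta)\big)$$
products with $A$ and $A^*$. It outputs a classical description of a random quantum state whose average is within trace distance $\delta$ of $\rho_A^{\otimes m}$ (Theorem 10). Thus it reproduces every measurement on the copies, including entangled measurements and those that depend on the eigenvectors of $\rho_A$.

The square root cancels the quadratic loss. For a basis independent problem, $Q$ calls to each of $k$ circuits can be replaced by $\tilde O(kQ)$ classical products with each matrix (Theorem 16). For the purified access model this holds with $Q$ depending arbitrarily on the dimensions. For conjugate calls, or for problems invariant only under unitary similarity, we require that $Q$ not grow when the input is padded with zeros. The algorithm of [1] has this property. So the tie with Hutch++ is an instance of a general law: for fixed $k$, no such qMSLA program beats classical matrix-vector algorithms by more than a polylogarithmic factor in accesses to the input.

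We also show that both results are optimal up to logarithms in $m$ and $Q$, and that basis independence cannot be dropped (Section 6).

Our method is to write copies of $\rho_A$ as an average of states built from a sketch $AG$ with $O(\sqrt m)$ columns. The required law of $G$ is not Gaussian, and depends on $A$. We show that after deflation it is close to a well-conditioned log-concave law, whose Hamiltonian trajectories nearly lie in block Krylov spaces of logarithmic depth.

All our bounds count accesses to the input. Other computation is exact and free, as is usual in query complexity. We do not claim that the simulation runs in polynomial time.

### 1.2 Related work

Matrix state preparation is studied further in [4], which gives conversions to and from block encodings, and in [5], which gives a distributed multivariate trace estimator. Dequantization in the sense of Tang [6, 7] uses entry queries and length-squared samples, and loses polynomial factors. A quartic gap for dequantized linear algebra is shown to be tight in [8]. We use the stronger matrix-vector access, and lose only logarithms. Coherent matrix-vector queries [9] form a different model.

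The passage from calls to copies is known as sample-to-query lifting [10, 11, 3]. Section 5.1 follows the outline of Tang, Wright and Zhandry [3], and extends it to several matrices and to conjugate calls.

It is well known that $m$ copies of a state concentrate on Young diagrams with $O(\sqrt m)$ rows; see [12]. The work closest to our Section 3.2 is that of Lowe and Tan [13], who combine a random projection with a reweighting of the Schur–Weyl blocks. Random projections for multivariate traces appear in [14]. Those procedures consume quantum copies, whereas ours creates them from classical queries.

We also borrow several techniques. Deflation is used as in [2, 15]. The integral in Lemma 6 is the Brézin–Gross–Witten integral [16], and we treat the center of the unitary group as in [17]. Contractive couplings for Hamiltonian Monte Carlo appear in [18], and its implementation by Picard iteration in [19]. Our lower bounds use rotation invariance as in [20]. The problem in Proposition 19 is a form of heavy output generation [21], in the spirit of [22].

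## 2 Preliminaries

This section fixes notation and records the background results used in Sections 3 and 4.

### 2.1 Linear algebra notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\sigma(Y)$ for the vector of singular values. Gradients refer to the real inner product $\operatorname{Re}\operatorname{Tr}(X^*Y)$. A *Gaussian* matrix has independent entries with density $e^{-|z|^2}/\pi$. A *product* with $A$ is an evaluation of $Ax$ or $A^*y$.

A function on $\mathbb R^r$ is *absolutely symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Fact 1** ([23]). *Let $f:\mathbb R^r\to\mathbb R$ be absolutely symmetric, convex and differentiable, and let $n\ge r$. Then $f\circ\sigma$ is convex and differentiable on $\mathbb C^{n\times r}$. At a matrix with singular value decomposition $U_1\operatorname{diag}(\sigma)U_2^*$, its gradient is $U_1\operatorname{diag}(\nabla f(\sigma))U_2^*$.*

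**Fact 2** ([15, Corollary 10.9]). *There is a constant $C_0\ge1$ with the following property. Let $p\ge4$, let $\Omega\in\mathbb C^{n\times 2p}$ be Gaussian, and let $E$ be an orthonormal basis for the range of $A^*\Omega$. Then $\|A(I-EE^*)\|\le C_0\|A\|_F/\sqrt p$, except with probability $6e^{-p}$.*

The cited result concerns real matrices. To obtain this version, view $A^*$ as a real $2d\times2n$ matrix, and note that passing from a real span to the complex span only reduces the error.

### 2.2 Matrices and quantum states

We write $[x]:=xx^*$ and $d_{\rm tr}(\rho,\rho'):=\frac12\|\rho-\rho'\|_1$.

**Definition 3.** A classical randomized algorithm *prepares $\rho$ to error $\delta$* if it outputs a description of a density matrix $\omega$ with $d_{\rm tr}(\mathbb E\,\omega,\rho)\le\delta$.

Such an algorithm can simulate any measurement of $\rho$ to total variation error $\delta$. It computes the outcome probabilities on $\omega$ and samples from them.

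It is convenient to let the number of copies be random. For $M\succeq0$, define
$$\operatorname{Poi}(M):=e^{-\operatorname{Tr}M}\bigoplus_{N\ge0}\frac{M^{\otimes N}}{N!}.$$
This state consists of $N$ copies of $M/\operatorname{Tr}M$, where $N$ is Poisson with mean $\operatorname{Tr}M$. To *merge* two states on $\bigoplus_N(\mathbb C^n)^{\otimes N}$, measure their numbers of registers, concatenate the registers, and permute them uniformly at random. By the binomial theorem, merging $\operatorname{Poi}(M_1)$ and $\operatorname{Poi}(M_2)$ gives $\operatorname{Poi}(M_1+M_2)$.

### 2.3 Schur–Weyl duality

The group $S_N$ acts on $(\mathbb C^n)^{\otimes N}$ by permuting registers. For a partition $\lambda\vdash N$, let $\Pi_\lambda$ be the isotypic projector, $\dim\lambda$ the dimension of the irreducible representation, $\ell(\lambda)$ the number of rows, and $s_\lambda$ the Schur polynomial. Put $(r)_\lambda:=\prod_{(i,j)\in\lambda}(r+j-i)$. For a positive integer $r$, this number is positive when $\ell(\lambda)\le r$ and zero otherwise.

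**Fact 4** (see [24, 12]).

1. *$\Pi_\lambda$ commutes with $M^{\otimes N}$, and $\operatorname{Tr}(\Pi_\lambda M^{\otimes N})=\dim\lambda\cdot s_\lambda(M)$.*
2. *$s_\lambda(I_r)=\dim\lambda\cdot(r)_\lambda/N!$, and $\sum_{\pi\in S_N}r^{\operatorname{cycles}(\pi)}\pi=\sum_\lambda(r)_\lambda\Pi_\lambda$.*
3. *Measure $\{\Pi_\lambda\}$ on $\rho^{\otimes N}$. Then $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $N$ independent letters, whose probabilities are the eigenvalues of $\rho$.*

## 3 Tilted Gaussian sketches

In this section we express copies of a state as an average over sketches, and study the distribution of the sketch. Throughout, $2\le r\le n$, and $B\in\mathbb C^{n\times d}$ satisfies
$$\|B\|_F\le1,\qquad \|B\|^2\le\frac1{3r}.\tag{1}$$
Section 4 reduces the general case to this one. We set
$$t:=(r/200)^2,\qquad \tau:=2\sqrt t=r/100,$$
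and let $\gamma$ be the law of a Gaussian $G\in\mathbb C^{d\times r}$.

### 3.1 Warm-up: the plain sketch

Let $Y=BG$. Wick's formula and Fact 4 give
$$\mathbb E_\gamma(YY^*)^{\otimes N}=\sum_{\pi\in S_N}r^{\operatorname{cycles}(\pi)}\pi\,(BB^*)^{\otimes N}=\sum_{\lambda\vdash N}(r)_\lambda\Pi_\lambda(BB^*)^{\otimes N}.\tag{2}$$
So $YY^*/r$ is unbiased for one copy, but for two copies there is a spurious factor $I+\mathrm{SWAP}/r$. This bias is serious: purity estimation distinguishes any state of rank $r$ from a very mixed state using $O(r)$ copies. To reach order $r^2$ copies we cancel the factors $(r)_\lambda$.

### 3.2 An averaging formula

For $Y\in\mathbb C^{n\times r}$, define
$$R_N:=\sum_{\lambda\vdash N,\ \ell(\lambda)\le r}\frac{\Pi_\lambda}{(r)_\lambda},\qquad \Xi(Y):=\bigoplus_{N\ge0}\frac{t^N}{N!}R_N(YY^*)^{\otimes N}.$$
Since $0\preceq R_N\preceq I$ commutes with $(YY^*)^{\otimes N}$, the operator $\Xi(Y)$ is positive. Its trace $Z(Y)$ satisfies $1\le Z(Y)\le e^{t\|Y\|_F^2}$. We define a state and a probability measure by
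$$\xi(Y):=\Xi(Y)/Z(Y),\qquad \mu(dG)\propto Z(BG)\,\gamma(dG).$$

**Proposition 5.** *The measure $\mu$ is well defined, and $d_{\rm tr}\big(\mathbb E_\mu\,\xi(BG),\operatorname{Poi}(tBB^*)\big)\le2^{-r}$.*

*Proof.* By (2),
$$\mathbb E_\gamma\,\Xi(BG)=\bigoplus_N\frac{t^N}{N!}\sum_{\ell(\lambda)\le r}\Pi_\lambda(BB^*)^{\otimes N}.$$
Taking traces shows that $\mathbb E_\gamma Z(BG)$ is finite. Dividing by this trace shows that $\mathbb E_\mu\,\xi(BG)$ is exactly $\operatorname{Poi}(tBB^*)$ conditioned on $\ell(\lambda)\le r$.

The projector onto this event commutes with the state, so the trace distance equals $\Pr[\ell(\lambda)>r]$. Any $r+1$ given letters are strictly decreasing with probability at most $1/(r+1)!$. Since $N$ is Poisson with mean at most $t$, Fact 4 gives
$$\Pr[\ell(\lambda)>r]\le\frac{\mathbb E\binom N{r+1}}{(r+1)!}\le\frac{t^{r+1}}{((r+1)!)^2}\le\Big(\frac{e^2t}{(r+1)^2}\Big)^{r+1}\le2^{-r}.\qquad\square$$

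### 3.3 Smoothness of the tilt

Let $F:=\log Z$. For $x\in\mathbb R^r$, define
$$f(x):=\log\int_{U(r)}\exp\Big(\tau\sum_jx_j\operatorname{Re}U_{jj}\Big)\,dU,$$
where $dU$ is the Haar probability measure.

**Lemma 6.** *We have $F=f\circ\sigma$. The function $f$ is smooth, convex and absolutely symmetric, and $|\partial_jf|\le\tau$. If $\|x\|_\infty\le25$, then $\nabla^2f(x)\preceq(44\tau^2/r)I$.*

*Proof.* Let $X=\operatorname{diag}(x)$. We have $(\operatorname{Tr}UX)^N=\sum_{\lambda\vdash N}\dim\lambda\cdot s_\lambda(UX)$. Expanding the exponential and using Schur orthogonality gives
$$e^{f(x)}=\sum_N\frac{t^N}{N!^2}\int|\operatorname{Tr}UX|^{2N}dU=\sum_N\frac{t^N}{N!^2}\sum_{\ell(\lambda)\le r}\frac{(\dim\lambda)^2s_\lambda(X^2)}{s_\lambda(I_r)}.$$
By Fact 4, this equals $Z(Y)$ when $x=\sigma(Y)$.

Absolute symmetry follows from invariance of the Haar measure. The gradient and Hessian of $f$ are the mean and covariance of $(\tau\operatorname{Re}U_{jj})_j$ under the measure proportional to $e^h\,dU$, where $h(U):=\tau\operatorname{Re}\operatorname{Tr}UX$. This gives convexity and the gradient bound.

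It remains to show that $u(U):=\sum_jv_j\operatorname{Re}U_{jj}$ has variance at most $44/r$ for every real unit vector $v$. A Haar unitary can be written as $e^{i\theta}U'$, where $\theta$ is uniform in $[0,2\pi/r]$ and $U'$ is an independent Haar element of $SU(r)$. In the Frobenius metric, $SU(r)$ has Ricci curvature $r/2$. For both statements see [17].

Fix $\theta$. Along a geodesic $U'e^{sT}$, the second derivative of $h$ has absolute value at most $\tau\|x\|_\infty\|T\|_F^2\le(r/4)\|T\|_F^2$. The Bakry–Émery criterion [25] says that $\operatorname{Ric}-\nabla^2h\succeq\kappa>0$ implies a Poincaré inequality with constant $1/\kappa$. Hence, under the tilted measure,
$$\operatorname{Var}(w\mid\theta)\le(4/r)\operatorname{Lip}(w)^2\tag{3}$$
for every smooth function $w$ of $U'$. In particular, $\operatorname{Var}(u\mid\theta)\le4/r$.

Next,
$$\frac d{d\theta}\mathbb E[u\mid\theta]=\mathbb E[\partial_\theta u\mid\theta]+\operatorname{Cov}(u,\partial_\theta h\mid\theta).$$
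The first term has absolute value at most $\sum_j|v_j|\le\sqrt r$. The function $\partial_\theta h$ has Lipschitz constant at most $\tau\|x\|_2\le r^{3/2}/4$. By (3) and Cauchy–Schwarz, the second term also has absolute value at most $\sqrt r$.

Thus $\mathbb E[u\mid\theta]$ lies in an interval of length $4\pi/\sqrt r$, and its variance is at most $4\pi^2/r$. The total variance is at most $(4+4\pi^2)/r\le44/r$. $\square$

The Hessian bound requires bounded singular values, so we truncate them. Fix a smooth odd function $\psi$ with $\psi(x)=x$ on $[0,11]$, $0\le\psi'\le1$, $|\psi''|\le1$ and $|\psi|\le25$. Put
$$\hat f(x):=f(\psi(x_1),\dots,\psi(x_r)),\qquad \hat F:=\hat f\circ\sigma,\qquad \hat\mu(dG)\propto e^{\hat F(BG)}\gamma(dG).$$
Since $f$ is convex and even in each coordinate, it is nondecreasing in each $|x_j|$. Therefore $\hat F\le F$, with equality when $\|Y\|\le11$.

**Lemma 7.**

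1. *The gradient $\nabla\hat F$ is $r$-Lipschitz in the Frobenius norm, and $\|\nabla\hat F\|_F\le r^{3/2}$.*
2. *We have $\nabla\hat F(Y)=Y\,\Theta(Y^*Y)$, for a function $\Theta$ with values in $\mathbb C^{r\times r}$ that does not depend on $B$.*
3. *If $\|Y\|,\|Y'\|<11$, then $d_{\rm tr}(\xi(Y),\xi(Y'))\le\sqrt r\,\|Y-Y'\|_F$.*

*Proof.* By the chain rule and Lemma 6, $\|\nabla^2\hat f\|\le44\tau^2/r+\tau\le r$ everywhere. Apply Fact 1 to the two convex functions $\frac r2\|x\|_2^2\pm\hat f(x)$. It shows that $\frac r2\|Y\|_F^2\pm\hat F(Y)$ are convex and differentiable, so $\nabla\hat F$ is $r$-Lipschitz.

Fact 1 also gives $\nabla\hat F(Y)=U_1\operatorname{diag}(\nabla\hat f(\sigma))U_2^*$, whose Frobenius norm is at most $\tau\sqrt r$. By evenness, $\partial_j\hat f(\sigma)=0$ when $\sigma_j=0$. So item 2 holds with $\Theta=U_2\operatorname{diag}(\partial_j\hat f(\sigma)/\sigma_j)U_2^*$, reading $0/0$ as $0$.

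For item 3, consider
$$v(Y):=\bigoplus_N\sqrt{t^N/N!}\;R_N^{1/2}\operatorname{vec}(Y)^{\otimes N},$$
where $R_N$ acts on the row registers. This vector purifies $\Xi(Y)$, is holomorphic in $Y$, and has squared norm $Z(Y)$. Let $v'$ be its derivative in the direction $\Delta=Y'-Y$. The squared Fubini–Study speed of $v/\|v\|$ is
$$\frac{\|v'\|^2}{\|v\|^2}-\frac{|v^*v'|^2}{\|v\|^4}=\partial_z\partial_{\bar z}F(Y+z\Delta)=\frac{\nabla^2F[\Delta,\Delta]+\nabla^2F[i\Delta,i\Delta]}4 .$$
We have $F=\hat F$ near the segment from $Y$ to $Y'$, so on that segment this quantity is at most $r\|\Delta\|_F^2$. The trace distance between pure states is at most the length of a curve joining them, and partial trace does not increase it. $\square$

### 3.4 The effect of truncation

**Lemma 8.** *Let $\mathcal E$ be the event $\|BG\|\le10$. Then $\hat\mu(\mathcal E)\ge\mu(\mathcal E)\ge1-2^{-r}$, and the total variation distance between $\mu$ and $\hat\mu$ is at most $2^{-r}$.*

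*Proof.* Let $Y=BG$, let $g$ be the first column of $G$, and put $y=\|Bg\|$. Let $Y_0$ be $Y$ with its first column set to zero.

Negating a column preserves singular values, so convexity of $F$ gives $F(Y_0)\le F(Y)$. By Fact 1 and Lemma 6, $\|\nabla F\|\le\tau$. Hence $F(Y)-F(Y_0)\le\tau\|Y-Y_0\|_1=\tau y$. It follows that under $\mu$, conditioned on the other columns, $g$ has density at most $e^{\tau y}$ with respect to the Gaussian law.

We have $y^{2r}\le e^{r(y^2-1)}$ and $e^{\tau y}\le e^{r(1+y^2)/2}$. Therefore
$$\mathbb E_\mu\,y^{2r}\le e^{-r/2}\,\mathbb E_\gamma\,e^{3ry^2/2}=e^{-r/2}\prod_j\Big(1-\tfrac{3r}2\sigma_j(B)^2\Big)^{-1}\le e^{5r/2}.$$
The last step uses (1) and the inequality $(1-s)^{-1}\le e^{2s}$ for $0\le s\le1/2$.

The measure $\mu$ is invariant under right multiplication by unitaries. So $y$ has the law of $\|Yw\|$, where $w$ is an independent uniform unit vector in $\mathbb C^r$. Keeping only the component of $w$ along a top right singular vector, and using $\mathbb E|w_1|^{2r}=\binom{2r-1}r^{-1}\ge4^{-r}$, we get
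$$\mathbb E_\mu\|Y\|^{2r}\le(4e^{5/2})^r\le50^r.$$
Markov's inequality gives $\mu(\mathcal E)\ge1-2^{-r}$.

Finally, $\hat F\le F$ with equality on $\mathcal E$. So $\hat\mu$ dominates $\mu$ on $\mathcal E$, which proves the other two claims. $\square$

## 4 Preparing copies from matrix-vector products

In this section we present SqrtCopyPrep, listed as Algorithm 1. We first construct its sampling step $\Phi_K$, and then prove the main guarantee. Below, $C$ is a sufficiently large absolute constant. We may assume $n\ge r$ by appending zero rows, since the columns of $X$ and $Y$ lie in the range of $A$.

> **Algorithm 1: SqrtCopyPrep**
>
> **Input:** product access to $A\ne0$, an integer $m\ge1$, and $0<\delta<1/2$.
>
> 1. Set $r=\lceil C(\sqrt m+\log(1/\delta))\rceil$, $\;t=(r/200)^2$ and $K=\lceil\log_2(24r/\delta)\rceil$.
> 2. Draw $\Omega\sim\gamma$, and divide $A$ by $(2\|A\Omega\|_F^2/r)^{1/2}$.
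> 3. Compute $E$ as in Fact 2, with $p=\lceil6C_0^2r\rceil$. Compute $X=AE$, and let $B=A(I-EE^*)$.
> 4. Set $\tilde G=0$. Repeat $K$ times: draw $P\sim\gamma$ and set $\tilde G\leftarrow\Phi_K(\tilde G,P)$.
> 5. Compute $Y=B\tilde G$.
>
> **Output:** the pair $(X,Y)$, which describes the following state. Merge $\operatorname{Poi}(tXX^*)$ with $\xi(Y)$ and keep the first $m$ registers. If there are fewer than $m$, use $|0\rangle^{\otimes m}$.

### 4.1 Sampling in a block Krylov space

Let $H=B^*B$, and define
$$b(G):=\tfrac12B^*\nabla\hat F(BG)=\tfrac12HG\,\Theta(G^*HG).\tag{4}$$
Given $G,P\in\mathbb C^{d\times r}$, define curves on $[0,\pi/2]$ by
$$\Gamma_0(s):=G\cos s+P\sin s,\qquad \Gamma_{j+1}(s):=\Gamma_0(s)+\int_0^s\sin(s-u)\,b(\Gamma_j(u))\,du.\tag{5}$$
We set $\Phi_K(G,P):=\Gamma_K(\pi/2)$.

**Lemma 9.** *Line 4 of Algorithm 1 can be executed with $4rK^2$ products with $B$. If (1) holds, its result $\tilde G$ can be coupled with a matrix $G\sim\hat\mu$ so that $\|\tilde G-G\|_F\le6r2^{-K}$ always.*

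*Proof.* We begin with the cost. Let $S=[G\ \ P]$, which has $2r$ columns. Compute $HS,\dots,H^KS$ using $4rK$ products. By (4) and induction, for $j\le K$ we have
$$\Gamma_j(s)=\sum_{i=0}^jH^iS\,C_{j,i}(s),$$
where the $2r\times r$ coefficients $C_{j,i}(s)$ are determined by the matrices $S^*H^lS$ with $l\le2j$. The entries of these matrices are inner products of vectors already computed. So the integrals in (5) need no further products, and the $K$ repetitions cost $4rK^2$ in total.

Now assume (1). By Lemma 7, $b$ is $\frac13$-Lipschitz and $\|b\|_F\le r$. Since $\int_0^s\sin(s-u)\,du\le1$, the iteration (5) contracts by a factor $1/3$ in the norm $\sup_s\|\cdot\|_F$. Its fixed point $\Gamma$ solves
$$\Gamma''=-\Gamma+b(\Gamma),\qquad \Gamma(0)=G,\qquad \Gamma'(0)=P.$$
Put $\Phi(G,P):=\Gamma(\pi/2)$.

This flow is Hamiltonian with a Lipschitz force. It preserves Lebesgue measure and the energy $\|\Gamma\|_F^2+\|\Gamma'\|_F^2-\hat F(B\Gamma)$, hence also $\hat\mu\otimes\gamma$. Thus $\Phi(G,P)\sim\hat\mu$ whenever $(G,P)\sim\hat\mu\otimes\gamma$.

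We need three estimates. First, both $\Phi(G,P)$ and $\Phi_K(G,P)$ are within $r$ of $P$. Second, $\Gamma$ is within $r$ of $\Gamma_0$, so
$$\|\Phi_K(G,P)-\Phi(G,P)\|_F\le3^{-K}r.$$
Third, replacing $G$ by $G'$ changes $\Gamma$ by at most $\frac32\|G-G'\|_F$. At $s=\pi/2$ the term $G\cos s$ vanishes, so only the integral changes, and
$$\|\Phi(G,P)-\Phi(G',P)\|_F\le\tfrac12\|G-G'\|_F.$$

Run a second chain that starts from $\hat\mu$ and applies $\Phi$, using the same matrices $P$ as the algorithm. It has law $\hat\mu$ at every step. The distance $e_j$ between the chains after $j$ steps satisfies $e_1\le2r$ and $e_{j+1}\le e_j/2+3^{-K}r$. Hence $e_K\le4r2^{-K}+2r3^{-K}\le6r2^{-K}$. $\square$

### 4.2 SqrtCopyPrep

**Theorem 10.** *For every nonzero $A\in\mathbb C^{n\times d}$, Algorithm 1 prepares $\rho_A^{\otimes m}$ to error $\delta$. It makes*
$$O\big((\sqrt m+\log(1/\delta))\log^2(m/\delta)\big)$$
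*products with $A$, in $O(\log^2(m/\delta))$ rounds of adaptivity. Its output consists of $O(\sqrt m+\log(1/\delta))$ vectors in $\mathbb C^n$.*

*Proof.* A product with $B$ costs one product with $A$. Lines 2, 3 and 5 use $O(r)$ products in $O(1)$ rounds. Line 4 uses $4rK^2$ products in $2K^2$ rounds, and $K=O(\log(m/\delta))$. This proves the resource bounds.

For a Gaussian vector $g$ and any $\theta<1$, we have $\mathbb E\exp(\theta\|Ag\|^2/\|A\|_F^2)\le(1-\theta)^{-1}$. Chernoff bounds with $\theta=1/2$ and $\theta=-1$ show that after line 2,
$$1/4\le\|A\|_F^2\le1,$$
except with probability $2(5/6)^r$. Given this, Fact 2 shows that (1) holds except with probability $6e^{-r}$. Fix outcomes of lines 2 and 3 for which both statements hold.

Take the coupling of Lemma 9, so that $\|\tilde G-G\|_F\le\delta/4$. If $G\in\mathcal E$, then $\|B\tilde G\|<11$. Lemma 7 and (1) then give $d_{\rm tr}(\xi(B\tilde G),\xi(BG))\le\delta/4$. Combining this with both parts of Lemma 8 and with Proposition 5, we obtain
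$$d_{\rm tr}\big(\mathbb E\,\xi(Y),\operatorname{Poi}(tBB^*)\big)\le\delta/4+3\cdot2^{-r}.$$

Since $XX^*+BB^*=AA^*$, the average of the merged state is within the same distance of $\operatorname{Poi}(tAA^*)$. The latter consists of a Poisson number of copies of $\rho_A$, with mean at least $t/4\ge2m$. It has fewer than $m$ copies with probability at most $e^{-t/32}$. The total error is therefore at most
$$\delta/4+3\cdot2^{-r}+2(5/6)^r+6e^{-r}+e^{-t/32},$$
which is at most $\delta$ when $C$ is large enough. $\square$

**Corollary 11.** *The outcome of any measurement on $\rho_A^{\otimes m}$ can be sampled classically, to total variation error $\delta$, with the number of products in Theorem 10. The measurement may be revealed after all products have been made.*

Two consequences are worth noting. First, measuring in the standard basis gives a purely classical result: $m$ independent row indices, drawn proportionally to the squared row norms, can be approximately sampled with $\tilde O(\sqrt m)$ products. Second, classical lower bounds lift to quantum ones. If a problem about $\rho_A$ needs $q\ge2$ products for success probability $0.6$, then it needs $\Omega(q^2/\log^4q)$ copies for success probability $2/3$.

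## 5 Dequantizing the state preparation model

In this section we apply Theorem 10 to algorithms that call state preparation circuits. A *call* applies $\mathcal U_A$, its inverse, its conjugate or its transpose, possibly controlled. An algorithm must work for every valid choice of the circuits. Each qMSLA operation of [1] uses its inputs only through such calls.

The circuits carry no information on the norms of the inputs, so we take $\|A_i\|_F=1$. A *problem* assigns a set of acceptable classical outputs to each admissible tuple $(A_1,\dots,A_k)$ of matrices of a common shape $n\times d$.

**Definition 12.** Let $V\in\mathbb C^{d\times D}$ satisfy $VV^*=I$. A *one-sided change of basis of size $D$* replaces every $A_i$ by $A_iV$. When $n=d$, a *two-sided* one replaces every $A_i$ by $V^*A_iV$. A problem is *basis independent* if all changes of one of these two kinds preserve admissibility and the set of acceptable outputs.

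Zero padding is a special change of basis. The one-sided kind covers every problem determined by the Gram blocks $A_iA_j^*$. Examples are Schatten norms, $\log\det AA^*$, principal components, and all problems about a mixed state given by purified access. The two-sided kind covers multivariate traces, and spectral sums $\operatorname{Tr}h(A)$ with $h(0)=0$. If an identity matrix is needed, it is supplied as another input, as in [1].

### 5.1 From calls to copies

**Fact 13.**

1. ([26, 27]) *Given $O(1/\eta)$ copies of an unknown state $\omega$, one can apply the unitary $e^{-i\pi\omega}$, or its controlled version, to diamond distance $\eta$.*
2. ([3, Lemma 2.11]) *There is a channel that maps $\rho^{\otimes N}$ to $\mathbb E\,[x]^{\otimes N}$ for every $\rho$ of rank at most $D$. Here $x$ is a uniformly random purification of $\rho$ with a $D$-dimensional purifying register.*

For a matrix $X$ of unit Frobenius norm, put
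$$\phi(X):=(|\varnothing\rangle-\operatorname{vec}X)/\sqrt2,$$
where $|\varnothing\rangle$ is an additional basis vector. The reflection $I-2[\phi(X)]$ maps $|\varnothing\rangle$ to $\operatorname{vec}X$. Below, $V$ and $W$ are independent Haar random $d\times D$ matrices with orthonormal rows.

**Lemma 14.** *Let $M_1,\dots,M_h\in\mathbb C^{n\times d}$ have unit Frobenius norm, and let $L\ge1$ and $0<\eta<1/2$. For a suitable $J=O(L+\log(h/\eta))$, let $M$ be the vertical stack of $J$ copies of each $M_i$. Then a channel that does not depend on the $M_i$ maps $\rho_M^{\otimes2hJ}$ to within trace distance $\eta$ of*
$$\mathbb E_V\bigotimes_{i=1}^h[\phi(M_iV)]^{\otimes L}.$$

*Proof.* Draw $N$ from the Poisson distribution with mean $hJ=\|M\|_F^2$, and apply Fact 13(2) to $N$ copies. The probability that $N>2hJ$ is at most $\eta/2$. At that cost in error, we may assume that enough copies are available. With $x=\operatorname{vec}(MV)$, the result is $\mathbb E_V\operatorname{Poi}([x])$.

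Define the coherent state $c(x):=e^{-\|x\|^2/2}\bigoplus_Nx^{\otimes N}/\sqrt{N!}$. Since $V$ and $e^{i\theta}V$ have the same law,
$$\mathbb E_V\operatorname{Poi}([x])=\mathbb E_V\,[c(x)].$$
The map $c(x\oplus y)\mapsto c(x)\otimes c(y)$ preserves inner products, so it extends to a fixed isometry. Up to reordering coordinates, $x$ is the direct sum of $J$ copies of each unit vector $x_i=\operatorname{vec}(M_iV)$. We therefore obtain $\mathbb E_V\bigotimes_i[c(x_i)]^{\otimes J}$.

On each factor, measure whether $N\le1$. These measurements succeed independently with probability $2/e$, whatever $V$ is. A success leaves $(|\varnothing\rangle+x_i)/\sqrt2$, which a sign flip turns into $\phi(M_iV)$. By a Chernoff bound, every $i$ has at least $L$ successes, except with probability $\eta/2$. $\square$

Conjugate calls involve $\bar V$ together with $V$. The next lemma separates the two.

**Lemma 15.** *Let $v=\operatorname{vec}V$ and $w=\operatorname{vec}W$. Fix $d$ and integers $a,b,a',b'\ge0$. As $D\to\infty$,*
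$$\Big\|\mathbb E\,(v^{\otimes a}\otimes\bar v^{\otimes b})(v^{\otimes a'}\otimes\bar v^{\otimes b'})^*-\mathbb E\,(v^{\otimes a}\otimes\bar w^{\otimes b})(v^{\otimes a'}\otimes\bar w^{\otimes b'})^*\Big\|_1\to0.$$

*Proof.* Write $V=(GG^*)^{-1/2}G$, with $G\in\mathbb C^{d\times D}$ Gaussian. Then $\|V-G/\sqrt D\|_F\le\|I-GG^*/D\|_F$, which tends to zero in every moment. So we may replace $v$ and $w$ by independent Gaussian vectors in $\mathbb C^{dD}$ with entries of variance $1/D$.

Expand the first expectation by Wick's formula. The pairings that only join ket factors to bra factors sum exactly to the second expectation. Up to permuting factors, each term of the expansion is a tensor product over its pairs. A ket–bra pair contributes $I_{dD}/D$, of trace norm $d$. A ket–ket or bra–bra pair contributes $\operatorname{vec}(I_{dD})/D$ or its adjoint, of norm $\sqrt{d/D}$. Every remaining term contains a pair of the latter type, and the number of terms does not depend on $D$. $\square$

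### 5.2 From copies to products

**Theorem 16.** *Fix a basis independent problem and a shape $n\times d$. Suppose that for arbitrarily large $D$ there is a quantum algorithm that makes at most $Q\ge1$ calls to each of the $k$ circuits, and succeeds with probability at least $p$ on every admissible $n\times d$ tuple after any change of basis of size $2D$. Then for every $0<\delta<1/2$, a classical algorithm succeeds on all admissible $n\times d$ tuples with probability at least $p-\delta$, using*
$$O\Big(\frac{kQ}{\sqrt\delta}\log^2\frac{kQ}\delta\Big)$$
*products with each matrix.*

*In the one-sided case without conjugate or transposed calls, it suffices to have the quantum algorithm for the single value $D=d$.*

*Proof.* Let $X_i=A_iV$ in the one-sided case, and $X_i=V^*A_iV$ in the two-sided case. We run the quantum algorithm after the change of basis $[0\ \ V]\in\mathbb C^{d\times2D}$. Its inputs are then the $X_i$ padded with leading zeros, so their vectorizations are orthogonal to $|0\rangle$. Identify $|0\rangle$ with $|\varnothing\rangle$. Then
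$$\mathcal U_i:=I-2[\phi(X_i)]=e^{-i\pi[\phi(X_i)]}$$
is a valid circuit for the $i$th input. It is its own inverse, and its conjugate and transpose both equal $e^{-i\pi[\phi(\bar X_i)]}$. The algorithm succeeds with probability at least $p$ for every $V$, hence also for Haar random $V$.

Simulate each call to error $\delta/(4kQ)$ using Fact 13(1). With total error $\delta/4$, the algorithm becomes a fixed measurement on
$$\mathbb E_V\bigotimes_{i=1}^k[\phi(X_i)]^{\otimes L}\otimes[\phi(\bar X_i)]^{\otimes L},\qquad L=O(kQ^2/\delta).\tag{6}$$

Expand each $\phi$ into its two summands. The pure state inside (6) becomes a sum of $2^{2kL}$ vectors $T(v^{\otimes a}\otimes\bar v^{\otimes b})$. Here $a,b\le2kL$, and each linear map $T$ has norm at most one because $\|A_i\|_F=1$. By Lemma 15, for large enough $D$ we may replace every occurrence of $\bar V$ by $\bar W$, with error at most $\delta/4$. The choice of $D$ does not depend on the input. We now produce the modified state.

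*One-sided case.* The factors are $\phi(A_iV)$ and $\phi(\bar A_i\bar W)$, and the two families are independent. Apply Lemma 14 once to $A_1,\dots,A_k$ and once to $\bar A_1,\dots,\bar A_k$. If there are no conjugate or transposed calls, the second family is absent. Lemma 15 is then unnecessary, and we can take $D=d$.

*Two-sided case.* The factors are $\phi(W^*A_iV)$ and $\phi((W^*A_i^*V)^T)$. Apply Lemma 14 to $A_1,\dots,A_k,A_1^*,\dots,A_k^*$. Then draw $W$, apply the isometry $W^*$ to each row register, and exchange the row and column registers in the second family. These operations leave $|\varnothing\rangle$ fixed.

In both cases we use Lemma 14 at most twice, with $h\le2k$ and $\eta=\delta/8$. Each use needs $m=O(k^2Q^2/\delta)$ copies of $\rho_M$, for a stacked matrix $M$. A product with $M$ costs at most two products with each $A_i$, since repeated blocks can be combined by linearity and $\bar A_ix=\overline{A_i\bar x}$.

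Prepare these copies by independent runs of Algorithm 1, each with error $\delta/8$. By Theorem 10, this takes the stated number of products. All subsequent steps form a measurement that does not depend on the input, so the classical algorithm can sample its outcome. The errors sum to at most $\delta$. $\square$

**Remark 17.** For $k=1$, the one-sided argument simulates all four kinds of calls using $O(Q^2/\delta)$ copies of $\rho_A\otimes\bar\rho_A$. This confirms the lifting suggested in [3, footnote 3], for a sufficiently large purifying register.

## 6 Limits of the simulation

In this section we prove two lower bounds. In both, the input $A$ is uniform on the unit sphere of a space of matrices, so we may assume that the algorithm is deterministic.

We regard each product as revealing some coordinates $a_j=\operatorname{Tr}(E_j^*A)$, where the orthonormal matrices $E_j$ are chosen as functions of the earlier coordinates. Complete the sequence $E_1,E_2,\dots$ to a basis in the same adaptive way. By rotation invariance and induction, the vector $(a_j)$ is again uniform on the unit sphere. In particular, given the transcript, the unrevealed part of $A$ is uniform on a sphere of known radius.

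### 6.1 Optimality

**Proposition 18.** *Preparing $\rho_A^{\otimes m}$ to error $1/4$ requires $\Omega(\sqrt m)$ products in the worst case. For $k=1$ and $\delta=1/4$, the simulation in Theorem 16 requires $\Omega(Q)$ products in the worst case.*

*Proof.* Let $n$ be even. Let $A=A_1\oplus A_2$, where $(A_1,A_2)$ is uniform on the unit sphere of pairs of $n\times n$ matrices. Consider estimating $\alpha=\|A_1\|_F^2$ to error $1/(20n)$.

With $n/2$ products, an algorithm learns at most $\nu=n^2/2$ coordinates of each block. Reveal more, so that it knows exactly $\nu$ of each. The squared radius $R^2$ of the unrevealed part is at least $1/2$ with probability $1/2$.

Given the transcript, $\alpha$ is a known number plus $R^2\beta$, where $\beta\sim\operatorname{Beta}(\nu,\nu)$. The density of $\beta$ is at most $2\sqrt{\nu/\pi}\le n$. So when $R^2\ge1/2$, any estimate succeeds with probability at most $1/5$. The overall success probability is at most $0.6$.

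On the other hand, $\alpha$ is the probability that measuring $\rho_A$ returns one of the first $n$ rows. By Chebyshev's inequality, $1600n^2$ copies give success probability at least $15/16$. Amplitude estimation [28] gives success probability $0.9$ with $O(n)$ calls, and the problem is invariant under one-sided changes of basis. Both probabilities exceed $0.6+1/4$. $\square$

### 6.2 Basis dependent problems

Let $n$ be a power of two. Let $\mathcal P$ be the orthonormal basis of $\mathbb C^{n\times n}$ formed by the Pauli matrices divided by $\sqrt n$. Call $P\in\mathcal P$ *heavy* if $|\operatorname{Tr}(P^*A)|\ge1/n$.

**Proposition 19.** *Let $A$ be uniform on the unit sphere of $\mathbb C^{n\times n}$. One call finds a heavy $P$ with probability $2/e-o(1)$. A classical algorithm with $q=o(n/\log^2n)$ products finds one with probability at most $1/e+o(1)$.*

*Proof.* Measure $\operatorname{vec}A$ in the basis $\mathcal P$. The squared coefficient of the outcome has law $\operatorname{Beta}(2,n^2-1)$. So the success probability tends to $\int_1^\infty xe^{-x}\,dx=2/e$.

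For the classical bound, write $\operatorname{Tr}(P^*A)=\kappa_P+\zeta_P$, where $\kappa_P=\sum_ja_j\operatorname{Tr}(P^*E_j)$ is summed over the revealed coordinates. Let $\Pi_R$ and $\Pi_L$ project onto the spans of the queries to $A$ and to $A^*$, respectively. Since $\sqrt nP$ is unitary,
$$\sum_j|\operatorname{Tr}(P^*E_j)|^2=\|P\Pi_R\|_F^2+\|\Pi_LP(I-\Pi_R)\|_F^2\le q/n.$$

With probability $1-o(1)$, all coordinates satisfy $|a_j|^2\le3n^{-2}\ln n$. Conditioned on their moduli, their phases are independent and uniform. Hence $\kappa_P$ is a martingale sum. Its increments have predictable moduli, whose squares total at most $3qn^{-3}\ln n$. The Azuma–Hoeffding inequality and a union bound give
$$\max_P|\kappa_P|^2=O(qn^{-3}\log^2n)=o(n^{-2})$$
with probability $1-o(1)$.

The output $P$ is determined by the transcript. The unrevealed part of $A$ is uniform on a sphere of radius at most one, in dimension at least $n^2-qn$. So, given the transcript,
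$$\Pr[|\zeta_P|^2\ge s]\le(1-s)^{n^2-qn-1}.$$
Taking $s=(1-o(1))/n^2$ completes the proof. $\square$

## 7 Conclusions

We have shown that $m$ copies of $\rho_A$ cost $\tilde\Theta(\sqrt m)$ classical matrix-vector products in the worst case. For the algorithms covered by Theorem 16, a product is therefore as informative as a call to a state preparation circuit, up to logarithms and the dependence on $k$. A substantial quantum advantage there must come from circuits that are cheaper than products, from a growing number of inputs, or from faster processing of the information obtained.

Several questions remain open:

- **Logarithmic factors and running time.** Do $O(\sqrt m)$ products suffice at constant error? Can Algorithm 1, together with a circuit for its output state, be implemented efficiently in finite precision?
- **Dimension dependent algorithms.** For two-sided problems and for conjugate calls, Theorem 16 assumes that $Q$ is unaffected by zero padding. We do not know whether this assumption can be removed.
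- **Decision problems.** Proposition 19 concerns a search problem. We do not know whether a basis dependent decision problem gives a similar separation.
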